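# Failure of the Łojasiewicz inequality for an analytic elliptic control problem with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a distributed control problem for the Poisson equation on the unit ball of $\mathbb R^3$, with constant bounds on the control and an analytic integrand that is uniformly convex in the control. At one of its global solutions, the Łojasiewicz gradient inequality fails for every exponent. This solution is analytic and touches a bound at only three points. From an open set of starting points, the gradient projection method with a small fixed step converges to it at the exact order $1/\log k$. A linear perturbation of the cost of size $\varepsilon$ moves the solutions to a distance of exact order $1/|\log\varepsilon|$ from it. The solution is not isolated, and the cost is not of tracking type. A variant has a stationary control that is not locally optimal, although the cost decreases near it by less than any power of the distance.

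**Keywords:** Distributed control, elliptic equation, control constraints, Łojasiewicz–Simon inequality, gradient projection, stability.

**AMS subject classification:** 49K20, 49K40, 49M05, 26E05, 65K10

## 1 Introduction

This paper deals with degenerate solutions of the problem

$$
(P)\qquad \inf\ J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\},
$$

where $y_u$ solves $Ay+f(\cdot,y)=u$ in $\Omega$ and $y=0$ on $\Gamma$. Here $A$ is elliptic, $D_yf\ge0$ and $D_{uu}L\ge m>0$.

Arada, Casas and Tröltzsch [1] proved that subsequences of finite element solutions of $(P)$ converge uniformly, with no condition on the limit $\bar u$. To obtain a rate, they assumed a second order sufficient condition at $\bar u$ and treated the discretization as a linear perturbation of the cost. That condition concerns the unknown solution, and it can fail. One would like to replace it by an assumption on the data.

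The natural candidate is analyticity. In many nonconvex problems it yields, at every stationary point, the Łojasiewicz gradient inequality

$$
|J(u)-J(\bar u)|^\gamma\le C\,\mathcal R(u)\qquad\text{for all admissible $u$ near $\bar u$}. \tag{1.1}
$$

Here $\gamma\in(0,1)$, and $\mathcal R(u)$ is the residual of the first order conditions. We show that analytic data do not imply (1.1) for $(P)$. Our examples are posed on the unit ball of $\mathbb R^3$ with $A=-\Delta$ and $f=0$. The integrand is a polynomial in $(y,u)$ with analytic coefficients.

The first part of the paper constructs the examples and estimates their almost stationary controls. The second part contains the main results.

- At a non-isolated global solution $\bar u$, inequality (1.1) fails for every $\gamma<1$ (Theorem 1).
- In a second example, a stationary control is optimal up to an exponentially small error but is not a local solution (Theorem 2).
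- In the first example, the solutions of a linearly perturbed problem converge to $\bar u$ only logarithmically (Theorem 3). So do the iterates of the gradient projection method, for small steps and an open set of starting points (Theorem 4).

We now turn to earlier work. Inequality (1.1) is due to Łojasiewicz [11] for analytic functions of finitely many variables. Bolte, Daniilidis and Lewis [3] extended it to nonsmooth subanalytic functions. This covers an analytic function on a box, and hence each fixed discretization of $(P)$. The inequality gives algebraic rates for descent methods [8].

Simon [16] proved it for analytic elliptic functionals; see Chill [5] for an abstract version and Rupp [15] for equality constraints. Colombo, Spolaor and Velichkov [6] obtained constrained versions for obstacle problems. Counterexamples are known for $C^2$ convex functions [4], and for analytic functions on a Hilbert space whose Hessian is not a Fredholm operator [9]. For semilinear control problems, Pighin [13] showed that global solutions need not be unique. We know of no earlier result that decides (1.1) for $(P)$.

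In our examples the cost is analytic, its Hessian is Fredholm, and the bounds are inactive almost everywhere at $\bar u$. The failure comes from the three points where $\bar u=\alpha$. Nearby controls have small active sets there, and the volumes of these sets contain logarithms. We tune the data so that the cost, reduced to two variables, is asymptotic to

$$
t^{94}\Big(\big(1-s\log\tfrac1{|t|}\big)^2+\kappa s^2\Big).
$$

This function has an exponentially flat valley near the curve $t=e^{-1/s}$.

Two ingredients have known antecedents. Logarithms in volumes of sublevel sets are classical [2, 7]. Prescribing a reduced equation order by order through the choice of the nonlinearity is an idea used by Poláčik [14] for parabolic equations.

## 2 General assumptions and notation

We call $(P)$ *analytic* if $\Gamma$, the coefficients of $A$, $f$ and $L$ are real analytic up to the boundary, $D_yf\ge0$, and $D_{uu}L\ge m>0$ on $\overline\Omega\times\mathbb R^2$. Such data satisfy assumptions **A1**–**A2** of [1].

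From now on, $\Omega$ is the unit ball of $\mathbb R^3$, $A=-\Delta$ and $f=0$. Thus $y_u=Su$, where $S$ is self-adjoint in $L^2(\Omega)$ and bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the usual norms. The gradient of the cost is $\nabla J(u)=D_uL+S\,D_yL$.

A function $\lambda\in L^\infty(\Omega)$ is a *multiplier* at $u\in U^{ad}$ if $\lambda\ge0$ where $u=\alpha$, $\lambda\le0$ where $u=\beta$, and $\lambda=0$ elsewhere. We put

$$
\mathcal R(u)=\inf\{\|\nabla J(u)-\lambda\|_\infty\mid \lambda\text{ is a multiplier at }u\}.
$$

Neighbourhoods in (1.1) are taken in $L^\infty(\Omega)$. Failure of this version implies failure of the versions that use $L^2$ for the residual or for the neighbourhood.

We fix three distinct points $X_1,X_2,X_3\in\Omega$ on the $x_3$-axis. Near $X_i$ we write $\xi=x-X_i$, and $O(|\xi|^k)$ refers to each of the three points. We set $\chi(\xi)=\xi_1\xi_2\xi_3$ and $a_\pm=\max(\pm a,0)$. The letters $c,C$ denote generic positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

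## 3 A degenerate quadratic cost

### 3.1 Two potentials

**Lemma 1** *There are analytic functions $V_1>V_2>0$ and $e_1,e_2\not\equiv0$ on $\overline\Omega$, with $e_l=O(|\xi|^5)$, that have the following properties. Put*

$$
H_l=-\Delta-V_l,\qquad w=V_1-V_2,\qquad k_l=V_le_l .
$$

*The Dirichlet kernel of $H_l$ is $\mathbb Re_l$. The operator*

$$
B=(I-SV_2)\,w^{-1}(I-V_1S)
$$

*is self-adjoint and nonnegative in $L^2(\Omega)$. Its kernel is two-dimensional and spanned by $k_1,k_2$, and $B$ is coercive on the orthogonal complement of this kernel.*

*Proof.* The Dirichlet eigenvalues of the ball are the squares of the positive zeros of the Bessel functions $J_{\ell+1/2}$. By McMahon's expansion [17], for fixed $\ell$ the $k$-th zero is

$$
b-\frac{\ell(\ell+1)}{2b}+O(b^{-3}),\qquad b=(k+\ell/2)\pi .
$$

Near a large multiple of $\pi$, the zeros with $\ell=8$ and $\ell=6$ are therefore distinct, and the closed interval between them contains no zero with $\ell\le4$. Hence there are two consecutive distinct eigenvalues $E_2<E_1$, each belonging to some $\ell\ge5$. Each has an eigenfunction that is an entire radial function times $\mathrm{Re}\,(x_1+ix_2)^\ell$, and so is $O(|\xi|^5)$.

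Let $(E,e)$ be one of these two eigenpairs. The function $e\exp(\epsilon e^2)$ lies in the kernel of $-\Delta-V$, where

$$
V=E-\epsilon\,(6|\nabla e|^2-2Ee^2)-4\epsilon^2e^2|\nabla e|^2 .
$$

Let $\phi$ be any eigenfunction for $E$. Testing the equation of $\phi$ with $e^2\phi$, and that of $e$ with $\phi^2e$, gives

$$
\int_\Omega(6|\nabla e|^2-2Ee^2)\phi^2\,dx=2\int_\Omega|e\nabla\phi-\phi\nabla e|^2\,dx .
$$

This is positive unless $\phi\in\mathbb Re$. By first order perturbation theory [10], zero is a simple eigenvalue of $-\Delta-V$ for small $\epsilon\ne0$. The other eigenvalues that split from it have the sign of $\epsilon$.

Define $V_1,e_1$ from $E_1$ with a small $\epsilon>0$, and $V_2,e_2$ from $E_2$ with a small $\epsilon<0$. Let $N$ be the number of Dirichlet eigenvalues $\le E_2$, counted with multiplicity. Then $H_1=H_2-w$ has $N$ negative eigenvalues, and $H_2$ has $N-1$. By the min-max principle, the weighted problem $H_2\psi_k=\mu_kw\psi_k$ has the simple eigenvalues $0$ and $1$ and none between them.

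Normalize the $\psi_k$ in $L^2(w\,dx)$. For $z=Sv=\sum z_k\psi_k$ and $z'=Sv'=\sum z_k'\psi_k$, we have

$$
(Bv,v')=\int_\Omega w^{-1}H_1z\,H_2z'\,dx=\sum_k\mu_k(\mu_k-1)z_kz'_k .
$$

This proves symmetry and nonnegativity and identifies the kernel. Coercivity follows because $B-w^{-1}$ is compact. □

### 3.2 Prescribing Taylor polynomials

**Lemma 2** *Let $F,\psi\in C^\infty(\overline\Omega)$, with $\psi\ne0$ a.e. and $\psi=O(|\xi|^5)$. Let $T_1,T_2,T_3$ be polynomials of degree at most three with $H_1T_i-F=O(|\xi|^2)$ at $X_i$. Then there are a polynomial $P(x)$ and a function $z\in C^\infty(\overline\Omega)$ such that*

$$
H_1z=F+P\psi,\qquad z_{|\Gamma}=0,\qquad z-T_i=O(|\xi|^4)\ \text{ at }X_i .
$$

*Proof.* Choose a polynomial $P_0$ with $(F+P_0\psi,e_1)=0$, and subtract a solution of $H_1z=F+P_0\psi$. This reduces the proof to the case $F=0$.

For smooth $\phi$, let $n(\phi)=(\phi,e_1)/\|e_1\|_2^2$, and solve $H_1z=\phi-n(\phi)e_1$ with $z_{|\Gamma}=0$. Let $\mathcal T(\phi)$ consist of $n(\phi)$ and the three cubic Taylor polynomials of $z$. It is well defined because $e_1=O(|\xi|^5)$.

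The values $\mathcal T(P\psi)$, with $P$ a polynomial, form a finite-dimensional and hence closed space $Y$. By Schauder estimates and density, $Y$ contains $\mathcal T(P\psi)$ for every smooth $P$. By interior regularity, $\mathcal T$ is $L^2$-continuous on functions that vanish on fixed small balls around the $X_i$. Since $\psi\ne0$ a.e., the products $P\psi$ with smooth $P$ vanishing on these balls are dense among such functions. Thus $\mathcal T(\phi)\in Y$ for every smooth $\phi$ that vanishes near the $X_i$.

By the Cauchy–Kovalevskaya theorem, $H_1z=0$ has a solution near $X_i$ with the same Cauchy data as $T_i$ on a plane through $X_i$. Its cubic Taylor polynomial is $T_i$, because $H_1T_i=O(|\xi|^2)$. Cut off these three local solutions and add them. We obtain a function $z$ of compact support such that $H_1z$ vanishes near the $X_i$. Hence $(0,T_1,T_2,T_3)=\mathcal T(H_1z)\in Y$, which is the assertion. □

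## 4 A model integral

**Lemma 3** *Let $\Phi(\nu)=\frac12\int_{\mathbb R^3}(|\xi|^4+\chi(\xi)-\nu)_-^2\,d\xi$. As $\nu\to0^\pm$,*

$$
\Phi(\nu)=\Pi(\nu)+\nu^3\Big(c_2\log^2\tfrac1{|\nu|}+c_1^\pm\log\tfrac1{|\nu|}+c_0^\pm\Big)+E(\nu).
$$

*Here $\Pi$ is a quadratic polynomial and $c_2>0$, both independent of the sign, and $|E|+|\nu E'|\le C|\nu|^{3+1/8}$.*

*Proof.* The second derivative $\Phi''(\nu)$ is the volume of $\{|\xi|^4+\chi<\nu\}$. We compute it in polar coordinates.

On the unit sphere, $\chi$ has six nondegenerate saddles at level zero, eight nondegenerate extrema, and no other critical points. The image of the surface measure under $\chi$ therefore has an even, compactly supported density $p(\omega)$, which is bounded outside every neighbourhood of $0$. In Morse coordinates, a saddle contributes $\int\phi(x,\omega/x)\,|x|^{-1}dx$, where $\phi$ is smooth, compactly supported and positive at the origin. Splitting this integral at $|x|=\omega^{1/2}$, we find constants $a>0$ and $b$ with

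$$
|p(\omega)-a\log(1/\omega)-b|\le C\omega^{1/2}\qquad\text{for all }\omega>0. \tag{4.1}
$$

Let $M(\omega,\nu)$ be the integral of $r^2$ over $\{r\in\mathbb R\mid r^4+\omega r^3<\nu\}$. Then $\Phi''(\nu)=\int_0^\infty p(\omega)M(\omega,\nu)\,d\omega$ and $M(\omega,0)=\omega^3/3$. Scaling with $\varrho=|\nu|^{1/4}$ gives

$$
\Phi''(\nu)-\Phi''(0)=|\nu|\int_0^\infty p(\varrho\omega)K_\pm(\omega)\,d\omega,\qquad K_\pm(\omega)=M(\omega,\pm1)-\frac{\omega^3}3 .
$$

For large $\omega$, the set defining $M(\omega,\pm1)$ is an interval $(r_1,r_2)$ with

$$
r_2^3=\pm\omega^{-1}+O(\omega^{-7/3}),\qquad -r_1=\omega\pm\omega^{-3}+O(\omega^{-7}).
$$

Thus $K_\pm=\pm\frac4{3\omega}\mathbf 1_{\{\omega>1\}}+\tilde K_\pm$, where $\tilde K_\pm$ is bounded and $O(\omega^{-7/3})$.

By (4.1), the integral involving $\tilde K_\pm$ is an affine function of $\log\varrho$, up to $O(\varrho^{1/2})$. Moreover,

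$$
\int_1^\infty p(\varrho\omega)\frac{d\omega}\omega=\frac a2\log^2\varrho-b\log\varrho+\text{const}+O(\varrho^{1/2}).
$$

Two integrations in $\nu$ give the expansion, with $c_2=a/144$. □

For small $(t,s)$ with $t\ne0$, and for $\kappa\in\mathbb R$, put

$$
\Lambda=\log\frac1{|t|},\qquad Q=(1-s\Lambda)^2+\kappa s^2 .
$$

**Lemma 4** *For every $\kappa$ there are numbers $b_i>0$, polynomials $a_i(s)$, and a polynomial $G(t,s)$ divisible by $t^{88}$, with the following property. Set*

$$
\sigma_i=|\xi|^4+t^8b_i\chi(\xi)-t^{34}b_i^4a_i(s),\qquad
g(t,s)=G(t,s)+\sum_{i=1}^3\frac1{2w(X_i)}\int_{\mathbb R^3}(\sigma_i)_-^2\,d\xi .
$$

*Then $g=t^{94}(Q+R)$ for small $(t,s)$ with $t\ne0$, where*

$$
|R|+|t\,\partial_tR|\le C(s^6\Lambda^2+|t|^{1/4}),\qquad |\partial_sR|\le C(|s|^5\Lambda^2+|t|^{1/4}).
$$

*Proof.* Put $q_i=b_i^{11}/w(X_i)$. Rescaling $\xi$ by $b_it^8$ gives $g=G+t^{88}\sum q_i\Phi(t^2a_i)$. We shall take $a_1,a_2>0>a_3$, and we write $c_1^{(i)}$ for the constant $c_1^\pm$ that matches the sign of $a_i$. By Lemma 3,

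$$
\sum q_i\Phi(t^2a_i)=\sum q_i(\Pi+E)(t^2a_i)+t^6(C_2\Lambda^2+C_1\Lambda+C_0).
$$

Here $C_0$ is analytic in the $a_i$, and

$$
C_2=4c_2\sum q_ia_i^3,\qquad C_1=\sum q_ia_i^3n_i,\qquad n_i=2c_1^{(i)}-4c_2\log|a_i| .
$$

Choose the values $a_i(0)$ so that $(n_i)=(1,-1,0)$. Then choose the $b_i$ so that $(q_ia_i(0)^3)=(1,1,-2)$. At this point $C_2=C_1=0$, and the Jacobian of $(C_2,C_1)$ with respect to $(\log a_1,\log a_2)$ is $36c_2(n_2-n_1)\ne0$. Keeping $a_3$ fixed, we obtain analytic functions $a_1(s),a_2(s)$ with $C_2=s^2$ and $C_1=-2s$.

Replace $a_1,a_2$ by their Taylor polynomials of degree five. This changes $C_2$ and $C_1$ by analytic functions of order $s^6$. Let $\hat C_0$ be the Taylor polynomial of degree five of the resulting $C_0(s)$, and set

$$
G=-t^{88}\sum q_i\Pi(t^2a_i(s))+t^{94}\big(1+\kappa s^2-\hat C_0(s)\big).
$$

The bounds on $R$ now follow from those on $E$. □

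We record two consequences for $\kappa=\kappa_0:=1/40000$. First, comparing $|s|\Lambda$ with $1/2$ and with $2$ gives

$$
Q\ge c\Lambda^{-2},\qquad Q\ge cs^4\Lambda^2,\qquad\text{so that}\quad R=o(Q)\ \text{ as }(t,s)\to0. \tag{4.2}
$$

Second, for $t,s>0$ put $D=\Lambda-1/s$. As $s\to0^+$, uniformly for $|D|\le1$,

$$
\begin{aligned}
g&=t^{94}s^2\,(D^2+\kappa_0+o(1)),\\
\partial_tg&=t^{93}s^2\,\big(94(D^2+\kappa_0)-2D+o(1)\big),\\
\partial_sg&=t^{94}\,(2D+o(1)).
\end{aligned} \tag{4.3}
$$

The polynomial $94(D^2+\kappa_0)-2D$ is positive for $D\le10^{-3}$ and negative at $D=10^{-2}$.

## 5 Construction of the control problem

For $v\in L^\infty(\Omega)$ put $z=Sv$ and $r=v-V_2z=H_2z$. Given a polynomial $W(x,z,r)$, define

$$
\mathcal J(v)=\int_\Omega\Big(\frac{r^2}{2w}-\frac{rz}2+W(x,z,r)\Big)dx=\frac12(Bv,v)+\int_\Omega W\,dx. \tag{5.1}
$$

Its gradient is

$$
\nabla\mathcal J(v)=(I-SV_2)\big(w^{-1}H_1z+W_r\big)+SW_z. \tag{5.2}
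$$

Fix $\kappa$, and take $b_i,a_i,G$ from Lemma 4.

**Proposition 1** *There are a polynomial $W$ and a family*

$$
U(t,s)=tk_1+sk_2+\sum_{j=8}^{95}t^jU_j(s),
$$

*polynomial in $(t,s)$ with coefficients in $C^\infty(\overline\Omega)$, with the following properties.*

*(a) $W$ is divisible by $r^9$, and $W_z$ is divisible by $r^{35}$. Moreover, $W_{rr}\ge-1/(2\max w)$ on $\overline\Omega\times\mathbb R^2$.*

*(b) For $j\le33$, $U_j$ does not depend on $s$. At each $X_i$,*

$$
\begin{aligned}
U_8&=b_i\chi(\xi)+O(|\xi|^4), & U_j&=O(|\xi|^4)\quad(9\le j\le33),\\
U_{34}&=-b_i^4a_i(s)+O(|\xi|), & U_j&=O(|\xi|)\quad(j\ge35).
\end{aligned}
$$

*(c) $\nabla\mathcal J(U)$ is divisible by $t^{87}$, and $\mathcal J(U)-G$ is divisible by $t^{96}$.*

*Proof.* Start with $W=0$ and $U=tk_1+sk_2$, so that $\nabla\mathcal J(U)=0$. Throughout the construction we have, along $U$,

$$
r\equiv t\,we_1\pmod{t^8},\qquad z\equiv se_2\pmod t,\qquad \mathcal J(U(0,s))=0 .
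$$

*Step 1. The recursion.* Let $8\le j\le95$. Suppose that the $U_l$ with $l<j$ have been chosen and that

$$
\nabla\mathcal J(U)\equiv t^j\sum_ns^nR_n\pmod{t^{j+1}}.
$$

Integration in $t$ shows that $\mathcal J(U)$ is divisible by $t^{j+1}$. So is its $s$-derivative $(\nabla\mathcal J(U),\partial_sU)$. Hence $(R_n,k_2)=0$. The kernel of $I-V_2S$ is $\mathbb Rk_2$, so the Fredholm alternative gives $R_n=(I-SV_2)F_n$ with smooth $F_n$.

Add $t^js^nv'$ to $U$, and add $-\frac1{j+1}P(x)z^nr^{j+1}$ to $W$. Write $z'=Sv'$. By (5.2), the gradient changes modulo $t^{j+1}$ by

$$
t^js^n(I-SV_2)\big(w^{-1}H_1z'-Pe_2^n(we_1)^j\big).
$$

The term $R_n$ is therefore removed if

$$
H_1z'=-wF_n+P\psi,\qquad \psi=we_2^n(we_1)^j .
$$

We solve this equation by Lemma 2. It remains to choose the $T_i$ so that (b) holds. Note that $v'=V_1z'-wF_n+P\psi$.

Let $j\le33$. Inductively, $W$ does not depend on $z$, and $r$ does not depend on $s$ along $U$. So only $n=0$ occurs, and $F_0$ can be taken to be the coefficient of $t^j$ in $W_r$. All coefficients of $r$ vanish at the $X_i$, and $W_r$ is divisible by $r^8$. Thus $F_0=O(|\xi|^8)$. For $j=8$ we take $T_i=b_i\chi/V_1(X_i)$, which is allowed because $\chi$ is harmonic. For $9\le j\le33$ we take $T_i=0$.

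Let $j\ge34$. Now only the values $v'(X_i)$ are prescribed. They fix $T_i(X_i)$, since $V_1>0$. The compatibility condition of Lemma 2 is met by adding $|\xi|^2$ times a suitable affine function. We do this for each power $s^n$ that occurs in the residual or in the prescribed values. Terms of $W$ that depend on $z$ first appear here, with the factor $r^{35}$.

*Step 2. The term $G$.* After Step 1, both $\nabla\mathcal J(U)$ and $\mathcal J(U)$ are divisible by $t^{96}$. From now on $U$ is fixed. Adding $P(x)z^nr^j$ to $W$ changes $\mathcal J(U)$, modulo $t^{j+1}$, by $t^js^n\int_\Omega Pe_2^n(we_1)^j\,dx$. This integral can be given any value. Proceeding through $j=88,\dots,95$, we obtain (c).

*Step 3. Convexity.* For some $n$, the function $|W_{rr}|$ is bounded by a polynomial in $|r|(1+z^2)^n$ without constant term. Choose $N\ge48$ such that $2N-2$ exceeds the degree of this polynomial, and add $Kr^{2N}(1+z^2)^{n(2N-2)}$ to $W$. For large $K$, Young's inequality gives the bound in (a). The other properties are preserved. □

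We can now define the problem. For $\delta>0$ put

$$
\bar u=\bar u_\delta=\Big(\frac1\delta+\sum_{i=1}^3|x-X_i|^{-4}\Big)^{-1},\qquad \alpha=0,\qquad\beta=2\delta,\qquad J(u)=\mathcal J(u-\bar u). \tag{5.3}
$$

Clearing denominators shows that $\bar u$ is analytic on $\mathbb R^3$. It satisfies $0\le\bar u<\delta$ and vanishes only at the $X_i$, where $\bar u=|\xi|^4+O(|\xi|^8)$. The state $\bar y=S\bar u$ is analytic on $\overline\Omega$ by [12].

The integrand $L$ is obtained from (5.1) by substituting

$$
z=y-\bar y,\qquad r=u-\bar u-V_2(y-\bar y).
$$

By (a), $D_{uu}L=w^{-1}+W_{rr}\ge1/(2\max w)$. Hence (5.3) is an analytic problem $(P)$, and $J(\bar u)=0$, $\nabla J(\bar u)=0$.

We work with $v=u-\bar u$ in the set $\mathcal V_\delta=U^{ad}-\bar u_\delta$. Neither $\mathcal J$ nor $U$ depends on $\delta$.

## 6 Estimates for almost stationary controls

Write $\theta=(t,s)$, and let $N_\theta$ be the orthogonal complement of $\partial_tU(\theta)$ and $\partial_sU(\theta)$ in $L^2(\Omega)$. By the implicit function theorem, every $v$ that is small in $L^2(\Omega)$ has a unique decomposition

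$$
v=U(\theta)+\eta,\qquad\eta\in N_\theta,
$$

with small $\theta$. The map $v\mapsto\theta$ is Lipschitz continuous and vanishes at $0$.

On bounded subsets of $L^\infty(\Omega)$, the Hessian has the form

$$
\mathcal J''(v)\eta=D_{uu}L\,\eta+\mathcal K_v\eta,\qquad\|\mathcal K_v\eta\|_\infty\le C\|\eta\|_2. \tag{6.1}
$$

It tends to $B$ in the operator norm of $L^2(\Omega)$ as $\|v\|_\infty\to0$. By Lemma 1, for small $\theta$ and all $v'$ in a small ball of $L^\infty(\Omega)$,

$$
(\mathcal J''(v')\eta,\eta)\ge c\|\eta\|_2^2\qquad\forall\,\eta\in N_\theta. \tag{6.2}
$$

We fix $\delta_0$ so small that every $v\in\mathcal V_{\delta}$ with $\delta\le\delta_0$ has such a $\theta$, and that $v$ and $U(\theta)$ lie in this ball. In this section $\delta\le\delta_0$ is fixed. Constants and smallness thresholds may depend on it.

We need one more estimate. Let $t\neq0$, $\|v'-U\|_\infty\le|t|$ and $\|v'-U\|_2=O(t^{44})$. Then

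$$
\|\mathcal J''(v')\partial_tU\|_2=O(t^{50}),\qquad\|\mathcal J''(v')\partial_sU\|_2=O(|t|^{77}). \tag{6.3}
$$

Indeed, both quantities are $O(t^{86})$ at $v'=U$, as we see by differentiating (c). On the segment from $U$ to $v'$ we have $r=O(t)$, so the third derivatives of $W$ are $O(t^6)$. This gives the first bound. For the second, the $r$-component of $\partial_sU$ is $O(t^{34})$, and the second derivatives of $W_z$ are $O(|t|^{33})$.

**Lemma 5** *Fix $M>0$. Let $v=U(\theta)+\eta\in\mathcal V_\delta$, with $\theta$ small and $t\ne0$. Let $\lambda$ be a multiplier at $\bar u+v$, and suppose that $p=\nabla\mathcal J(v)-\lambda$ satisfies $\|p\|_\infty\le Mt^{44}$. Then*

$$
\|\eta\|_2\le Ct^{44},\qquad\|\eta\|_\infty\le Ct^{32}, \tag{6.4}
$$

$$
\mathcal J(v)=g(\theta)+\tfrac12(p,\eta)+O(t^{96}), \tag{6.5}
$$

$$
(p,\partial_tU)=\partial_tg+O(t^{94}),\qquad(p,\partial_sU)=\partial_sg+O(t^{96}). \tag{6.6}
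$$

*Proof.* *Step 1. Localization.* Put $u^0=\bar u+U$, and let $d$ be the distance to $\{X_1,X_2,X_3\}$. We have $\bar u\ge cd^4$, and (b) gives

$$
|U|\le C(|\theta|d^5+t^8d^3+t^{34}).
$$

Hence $u^0\le3\delta/2$ everywhere, and $u^0\ge t^{32}$ outside the balls $\Omega_i=\{|x-X_i|<C_*t^8\}$, for a large constant $C_*$. We may also assume that $\sigma_i>0$ for $|\xi|\ge C_*t^8$.

The ball $\Omega_i$ has measure $O(t^{24})$. On it, $\sigma_i$, $t\partial_t\sigma_i$ and $\partial_s\sigma_i$ are $O(t^{32})$, and (b) gives

$$
u^0=\sigma_i+O(t^{40}),\qquad t\,\partial_tU=t\,\partial_t\sigma_i+O(t^{40}),\qquad\partial_sU=\partial_s\sigma_i+O(t^{40}). \tag{6.7}
$$

In particular, $\eta_0=(u^0)_-$ satisfies $\|\eta_0\|_2\le Ct^{44}$ and $U+\eta_0\in\mathcal V_\delta$.

*Step 2. The $L^2$ bound.* The multiplier satisfies $(\lambda,\eta-\eta_0)\le0$. With (6.2) and (c), we get

$$
\begin{aligned}
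c\|\eta\|_2^2&\le(\nabla\mathcal J(v)-\nabla\mathcal J(U),\eta)\\
&\le(\nabla\mathcal J(v)-p,\eta_0)+(p-\nabla\mathcal J(U),\eta)\le Ct^{44}(\|\eta\|_2+t^{44}).
\end{aligned}
$$

This proves the first bound in (6.4).

*Step 3. The multiplier.* Let $a(x)$ be the mean of $D_{uu}L$ along the segment from $U$ to $v$. By (6.1), $\lambda=a\eta+O(t^{44})$ uniformly. The control $u=u^0+\eta$ therefore satisfies

$$
u=\mathrm{Proj}_{[0,\beta]}(u-\lambda/a)=\mathrm{Proj}_{[0,\beta]}\big(u^0+O(t^{44})\big).
$$

Thus $\eta=\eta_0+O(t^{44})$, which proves the second bound in (6.4). It also follows that $\lambda=0$ outside the $\Omega_i$.

On $\Omega_i$ we have $r=O(t^8)$ along the segment, so $a=w(X_i)^{-1}+O(t^8)$. Consequently,

$$
\eta=(\sigma_i)_-+O(t^{40}),\qquad\lambda=w(X_i)^{-1}(\sigma_i)_-+O(t^{40})\qquad\text{on }\Omega_i. \tag{6.8}
$$

*Step 4. The value and the derivatives.* The trapezoidal rule gives

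$$
\mathcal J(v)=\mathcal J(U)+\tfrac12\big(\lambda+p+\nabla\mathcal J(U),\eta\big)+O(\|\eta\|_2^2\|\eta\|_\infty).
$$

Together with (c) and (6.8), this is (6.5).

For $\partial=\partial_t$ or $\partial=\partial_s$, write

$$
(p,\partial U)=\partial[\mathcal J(U)]+(\nabla\mathcal J(v)-\nabla\mathcal J(U),\partial U)-(\lambda,\partial U).
$$

By (6.3) and (6.4), the middle term is $O(t^{94})$ for $\partial_t$ and $O(|t|^{121})$ for $\partial_s$. By (c), (6.7) and (6.8), the other two terms add up to

$$
\partial G-\sum_iw(X_i)^{-1}\int(\sigma_i)_-\,\partial\sigma_i\,d\xi=\partial g,
$$

with errors $O(|t|^{95})$ and $O(t^{96})$ respectively. This proves (6.6). □

**Lemma 6** *Let $\theta$ be small and $t\ne0$. Then $\mathcal J$ has a unique minimizer $v_\theta$ on $\mathcal V_\delta\cap(U(\theta)+N_\theta)$, and*

$$
\mathcal J(v)\ge\mathcal J(v_\theta)+c\|v-v_\theta\|_2^2
$$

*on this set. Lemma 5 applies to $v_\theta$ with a residual $p\in N_\theta^\perp$ and a constant $M$ independent of $\theta$. In particular,*

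$$
\mathcal J(v_\theta)=g(\theta)+O(t^{96}),\qquad\|p\|_\infty\le C(|\nabla g(\theta)|+t^{94}). \tag{6.9}
$$

*Proof.* Fix a ball $\Omega_0\subset\Omega$ whose closure contains no $X_i$. On $\Omega_0$, the function $u^0$ stays away from both bounds. The analytic functions $k_1,k_2$ are linearly independent there.

The two moments $(v-U,\partial_tU)$ and $(v-U,\partial_sU)$ can therefore be adjusted by bounded functions supported in $\Omega_0$. Correcting $U+\eta_0$ in this way gives an element of the set at $L^2$ distance $O(t^{44})$ from $U$. The same argument shows that zero is interior to the image of $\mathcal V_\delta$ under the two moments.

Existence, uniqueness and quadratic growth follow from (6.2). The Lagrange multiplier rule for the two linear constraints gives a multiplier $\lambda$ with $p=\nabla\mathcal J(v_\theta)-\lambda\in N_\theta^\perp$.

Comparison with the element just constructed gives $\|v_\theta-U\|_2\le Ct^{44}$, and hence $\|\nabla\mathcal J(v_\theta)\|_2\le Ct^{44}$. On $\Omega_0$, the bounds are then inactive outside a set whose measure tends to zero with $t$, and $p=\nabla\mathcal J(v_\theta)$ where they are inactive. Since $p$ is a combination of $\partial_tU$ and $\partial_sU$, we conclude that $\|p\|_\infty\le Ct^{44}$. Lemma 5 now gives (6.9). □

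## 7 Failure of the gradient inequality

**Theorem 1** *Let $\kappa=\kappa_0$, and let $\delta$ be small enough. Then $\bar u$ is a global solution of the analytic problem (5.3), and the set of global solutions is a nontrivial segment through $\bar u$. There are $u_n\in U^{ad}$ with $\|u_n-\bar u\|_\infty\to0$ and $\epsilon_n=J(u_n)-J(\bar u)>0$ such that*

$$
\mathcal R(u_n)\le C\,\epsilon_n\log^2\epsilon_n .
$$

*In particular, (1.1) fails at $\bar u$ for every $\gamma<1$.*

*Proof.* First apply Lemma 6 with $\delta_0$ in place of $\delta$. By (4.2), (6.4) and (6.9), every $v\in\mathcal V_{\delta_0}$ with small $\theta$ satisfies

$$
\mathcal J(v)\ge\tfrac12t^{94}Q+c\big(\|\eta\|_2-Ct^{44}\big)_+^2. \tag{7.1}
$$

For $t=0$ we read $t^{94}Q$ as zero. In that case (7.1) follows from (6.2), because $\mathcal J$ and $\nabla\mathcal J$ vanish at $sk_2$.

The function $\bar u_\delta$ increases with $\delta$, so $\mathcal V_\delta\subset\mathcal V_{\delta_0}$ for $\delta\le\delta_0/2$. Moreover, $|\theta|\le C\delta$ on $\mathcal V_\delta$, with $C$ independent of $\delta$. We fix $\delta$ so small that (7.1) holds on all of $\mathcal V_\delta$.

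Then $J\ge0$ on $U^{ad}$, and the solutions are exactly the admissible controls $\bar u+sk_2$. These include all small $|s|$, since $k_2=O(|\xi|^5)$.

Now let $s>0$ be small. By (4.3), there is $t>0$ with $0<D<10^{-2}$ and $\partial_tg(t,s)=0$. Take $v_\theta$ from Lemma 6 for the fixed $\delta$. Then (4.3) and (6.9) give

$$
\mathcal J(v_\theta)\asymp t^{94}s^2,\qquad\mathcal R(\bar u+v_\theta)\le Ct^{94}.
$$

Finally, $|\log\mathcal J(v_\theta)|\asymp\Lambda\asymp1/s$, and $\|v_\theta\|_\infty\to0$ as $s\to0$ by (6.4). □

For an analytic function on a finite-dimensional box, the curve selection lemma shows that a point which is not a local minimizer admits descent of finite order. This also fails for $(P)$.

**Theorem 2** *Let $\kappa=-\kappa_0$ and $\delta=\delta_0$. Then the stationary control $\bar u$ is not a local solution of (5.3), even in the sense of $L^\infty(\Omega)$. Nevertheless,*

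$$
J(u)\ge J(\bar u)-\exp\big(-c/\|u-\bar u\|_2\big)
$$

*for all $u\in U^{ad}\setminus\{\bar u\}$ close to $\bar u$ in $L^2(\Omega)$.*

*Proof.* On the curve $t=e^{-1/s}$, $s>0$, Lemmas 4 and 6 give

$$
\mathcal J(v_\theta)=t^{94}s^2(-\kappa_0+o(1))<0,
$$

while $\|v_\theta\|_\infty\to0$. This proves the first claim.

Let $v\in\mathcal V_\delta$ be small in $L^2(\Omega)$. If $t=0$, then $\mathcal J(v)\ge0$ by (6.2). Otherwise, $\mathcal J(v)\ge t^{94}(Q+R+O(t^2))$. This is positive when $|s|\Lambda\le1/2$. In the remaining case $|t|\le e^{-1/(2|s|)}$, and

$$
\mathcal J(v)\ge-Ct^{94}\Lambda^2\ge-|t| .
$$

Since $|s|\le C\|v\|_2$, the second claim follows. □

## 8 Logarithmic convergence

Throughout this section, $(P)$ is the problem of Theorem 1.

### 8.1 Linear perturbations of the cost

The perturbation below has the form used in [1, Remark 13] to represent the discretization error. Let $\zeta$ be the linear combination of $k_1,k_2$ with $(\zeta,k_1)=1$ and $(\zeta,k_2)=0$. It is analytic.

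**Theorem 3** *For $\varepsilon>0$, let $u_\varepsilon$ be any global minimizer of $J(u)-\varepsilon(\zeta,u)$ on $U^{ad}$. Then, as $\varepsilon\to0$,*

$$
\|u_\varepsilon-\bar u\|_2\asymp\frac1{|\log\varepsilon|}.
$$

*Proof.* Minimizers exist by [1, Theorem 3]. Put $\mathcal J_\varepsilon(v)=\mathcal J(v)-\varepsilon(\zeta,v)$. We have $(\zeta,v)=t+O(t^8+\|\eta\|_2)$. By (7.1) and Young's inequality,

$$
\mathcal J_\varepsilon(v)\ge\tfrac12t^{94}Q+c\big(\|\eta\|_2-Ct^{44}\big)_+^2-C\varepsilon|t|-C\varepsilon^2\qquad\forall\,v\in\mathcal V_\delta. \tag{8.1}
$$

For comparison, take $v_\theta$ with $t=t_0:=c_*(\varepsilon\log^2\varepsilon)^{1/93}$ and $s=1/\Lambda$. Then $\mathcal J(v_\theta)\le Ct_0^{94}/\log^2\varepsilon$. For a small fixed $c_*>0$, this gives $\min\mathcal J_\varepsilon\le-\varepsilon t_0/4$.

Let $(t,s,\eta)$ belong to $u_\varepsilon-\bar u$. Since $\varepsilon=o(t_0)$, inequality (8.1) implies first that $|t|\ge ct_0$, and then that

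$$
Q\le C\varepsilon|t|^{-93}\le\frac C{\log^2\varepsilon},\qquad\|\eta\|_2\le C(t^{44}+\varepsilon^{1/2}).
$$

The lower bound on $|t|$ and the inequality $Q\ge c\Lambda^{-2}$ give $\Lambda\asymp|\log\varepsilon|$. Since $Q\to0$, we also have $s\Lambda\to1$. Thus $s\asymp1/|\log\varepsilon|$, whereas $|t|+\|\eta\|_2$ is bounded by a positive power of $\varepsilon$. □

### 8.2 The gradient projection method

**Theorem 4** *There is $\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$. Every $L^\infty$ neighbourhood of $\bar u$ contains a nonempty subset of $U^{ad}$, relatively open in the $L^\infty$ topology, such that for each $u_0$ in this subset the iterates*

$$
u_{k+1}=\mathrm{Proj}_{[\alpha,\beta]}\big(u_k-\tau\nabla J(u_k)\big)
$$

*satisfy, as $k\to\infty$,*

$$
J(u_k)-J(\bar u)\le\frac Ck,\qquad\|u_k-\bar u\|_2\asymp\|u_k-\bar u\|_\infty\asymp\frac1{\log k}.
$$

*Proof.* Put $v_k=u_k-\bar u$ and $d_k=v_{k+1}-v_k$. Let $\theta_k=(t_k,s_k)$ be the coordinates of $v_k$, and let $B_k$ be the mean of $\mathcal J''$ on the segment from $v_k$ to $v_{k+1}$. By (6.1) and (6.2), we can choose $\tau_0$ so that

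$$
\mathcal J(v_{k+1})\le\mathcal J(v_k)-\|d_k\|_2^2/(2\tau), \tag{8.2}
$$

$$
\begin{aligned}
\|(I-\tau B_k)\eta\|_2&\le(1-c\tau)\|\eta\|_2&&\forall\,\eta\in N_{\theta_{k+1}},\\
\|(I-\tau B_k)d\|_\infty&\le(1-c\tau)\|d\|_\infty+C\|d\|_2&&\forall\,d\in L^\infty(\Omega).
\end{aligned} \tag{8.3}
$$

Fix $\tau$ and a small $s^*>0$. Below, $o(1)$ refers to $s^*\to0$. We show that the conditions

$$
t_k>0,\quad 0<s_k\le s^*,\quad0\le D_k\le10^{-2},\quad\|d_k\|_2\le t_k^{70},\quad\|d_k\|_\infty\le t_k^{60} \tag{8.4}
$$

pass from $k$ to $k+1$, provided that $\mathcal J(v_0)$ is small enough.

*Step 1. The tangential motion.* By (8.4), $|\theta_{k+1}-\theta_k|\le Ct_k^{70}$. Hence $t_{k+1}/t_k$ and $s_{k+1}/s_k$ are $1+o(1)$, and $D_{k+1}-D_k=o(1)$. In Steps 1–3, the quantities $t,s,g,U$ are evaluated at $\theta_{k+1}$.

The function $\nabla\mathcal J(v_k)+d_k/\tau$ is a multiplier at $u_{k+1}$. Its residual is $p=B_kd_k-d_k/\tau=O(t^{60})$. So Lemma 5 applies at $v_{k+1}$, and (6.3) holds on the segment from $v_k$ to $v_{k+1}$. We obtain $\mathcal J(v_{k+1})\asymp t^{94}s^2$ and

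$$
(d_k,\partial_tU)=-\tau\,\partial_tg+O(t^{94}),\qquad(d_k,\partial_sU)=-\tau\,\partial_sg+O(t^{96}). \tag{8.5}
$$

Since $\mathcal J(v_{k+1})\le\mathcal J(v_0)$ and $t\asymp e^{-1/s}$, we have $s_{k+1}\le s^*$ when $\mathcal J(v_0)$ is small.

*Step 2. The iterates stay in the valley.* Let $\mathcal G$ be the Gram matrix of $k_1,k_2$, and consider the map

$$
\theta\mapsto\big((U(\theta)-v_k,\partial_tU(\theta)),\ (U(\theta)-v_k,\partial_sU(\theta))\big).
$$

It vanishes at $\theta_k$, its value at $\theta_{k+1}$ is the vector in (8.5), and its derivative between these points is $\mathcal G+o(1)$. Therefore

$$
\theta_{k+1}-\theta_k=-\tau\,(\mathcal G^{-1}+o(1))\big(\nabla g+O(t^{94})\big).
$$

Suppose that $D_{k+1}$ is close to $0$ or to $10^{-2}$. By (4.3), $|\partial_tg|\asymp t^{93}s^2$, which dominates both $\partial_sg$ and the error term. Hence $t_{k+1}-t_k$ has the sign of $-\partial_tg$, and $|s_{k+1}-s_k|\le C|t_{k+1}-t_k|$.

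We have $\partial_tD=-1/t$, $\partial_sD=1/s^2$ and $t=o(s^2)$. So $D_{k+1}-D_k$ has the sign of $\partial_tg$. This sign is positive near $D=0$ and negative near $D=10^{-2}$. Consequently $0\le D_{k+1}\le10^{-2}$.

*Step 3. The increments stay small.* The projection is pointwise nonexpansive, so $|d_{k+1}|\le|(I-\tau B_k)d_k|$. By (8.5), the component of $d_k$ in $N_{\theta_{k+1}}^\perp$ is $O(t^{93})$. Thus (8.3) gives

$$
\|d_{k+1}\|_2\le(1-c\tau)t_k^{70}+Ct^{93}\le t_{k+1}^{70},\qquad
\|d_{k+1}\|_\infty\le(1-c\tau)t_k^{60}+Ct_k^{70}\le t_{k+1}^{60}.
$$

This completes the induction step.

*Step 4. Starting points.* Take $v_0=v_\theta$ with $t>0$, $D=1/200$ and $s>0$ small. Let $\lambda$ and $p$ be as in Lemma 6. Since $u_0=\mathrm{Proj}_{[\alpha,\beta]}(u_0-\tau\lambda)$, we get

$$
\|d_0\|_\infty\le\tau\|p\|_\infty\le Ct^{93}.
$$

So (8.4) holds for $k=0$ with strict inequalities. By continuity, it holds for all admissible starting points in an $L^\infty$ neighbourhood of this $u_0$. Both $\mathcal J(v_0)$ and $\|v_0\|_\infty$ tend to zero with $s$.

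*Step 5. The rates.* By (4.3), we have $\partial_tg\ge ct^{93}s^2$ when $D\le10^{-3}$, and $\partial_sg\ge ct^{94}$ otherwise. In both cases, (8.5) gives

$$
\|d_k\|_2\ge ct_{k+1}^{94}\ge c\,\mathcal J(v_{k+1}).
$$

With (8.2), this yields $\mathcal J(v_k)-\mathcal J(v_{k+1})\ge c\,\mathcal J(v_{k+1})^2$. Hence $\mathcal J(v_k)\le C/k$, and therefore $t_k^{95}\le C/k$.

On the other hand, $t_k-t_{k+1}\le Ct_k^{70}$ implies $t_k\ge ck^{-1/69}$. Thus $\Lambda_k\asymp\log k$, and $s_k=1/(\Lambda_k-D_k)\asymp1/\log k$. By (6.4), $\|v_k-s_kk_2\|_\infty\le Ct_k$. The assertion follows. □

**Remark 1** *The results have three limits.*

*(i) The term $\log^2$ in Lemma 3 uses three space dimensions, and we make no claim for the plane.*

*(ii) The construction uses an integrand that is not quadratic in the control. It does not decide (1.1) for tracking functionals.*

*(iii) The slow motion in Theorems 3 and 4 runs along the segment $\mathcal S$ of solutions. Near $\bar u$, inequality (7.1) gives $J(u)-J(\bar u)\ge c\,\mathrm{dist}_{L^2}(u,\mathcal S)^{95}$. So a growth estimate holds although the gradient inequality fails. Whether every analytic problem $(P)$ has such a growth estimate is not settled here.*
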